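\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[colorlinks=true]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\DD}{\mathbb{D}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[1]{\langle#1\rangle}
\newcommand{\Fell}{F_*^{\mathrm{ell}}}

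\title{Sample Complexity of Learning Analytic Operators\\ and Parametric PDEs at Every Confidence Level}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to constant factors, how many independent samples are needed
to learn an analytic operator of $P$ parameters, jointly in the accuracy
$\varepsilon$, the failure probability $\eta$, and the error of the training
data. The setting is the Szegö kernel model of Alberti, Holzleitner, Rosasco,
and Santacesaria. For exact data the answer is
$\log^P(1/\varepsilon)+\log(1/\varepsilon)\log^{1-1/P}(1/\eta)$, which is
sublinear in $\log(1/\eta)$. Accordingly, for $P\geq2$, kernel interpolation
from $N$ samples misses a fixed small accuracy with probability
$\exp(-\Theta(N^{P/(P-1)}))$. We prove both sides of this estimate for every
nonconstant affine elliptic solution operator satisfying the usual
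admissibility condition. For general inexact data, we show that the threshold
exponent $1/(2P)$ in the known rates cannot be increased if the data error is
to enter additively. The main tool is a bound on the information gain of
points lying near the zero set of an analytic function.
\end{abstract}

\noindent\textbf{Keywords.} operator learning, kernel interpolation, Szegö
kernel, minimax lower bounds, large deviations, parametric elliptic PDEs

\smallskip
\noindent\textbf{AMS subject classifications.} 68Q32, 46E22, 41A25, 60F10, 65N30

\section{Introduction}

Surrogate models for parametric partial differential equations (PDEs) are often
trained on numerical solutions computed at random parameter values. A guarantee
for such a surrogate involves three tolerances: the desired accuracy
$\varepsilon$, the error $h$ of the training data, and the probability $\eta$
of drawing a sample for which the guarantee fails.

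Alberti, Holzleitner, Rosasco, and Santacesaria \cite{AHRS} recently obtained
guarantees of this kind for analytic operators on $[-1,1]^P$. They showed that
solution operators of affine elliptic problems lie in a vector-valued Szegö
reproducing kernel Hilbert space (RKHS), and that kernel ridge regression from
$N$ samples has error at most
\begin{equation}\label{eq:known}
C\bigl[\exp\bigl(-\tfrac12N^{1/q}\bigr)+h\bigr],\qquad q>2P,
\end{equation}
once $N$ exceeds a threshold depending on $\eta$ and $q$
\cite[Theorem~5.1]{AHRS}. In terms of
\[
m=\log(1/\varepsilon),\qquad \ell=\log(1/\eta),
\]
their analysis uses on the order of $m^{2P}(\log m+\ell)$ samples
\cite[Theorem~6.4 and Proposition~6.6]{AHRS}. This leaves three questions.
\begin{itemize}
\item How many samples does a given confidence level cost?
\item Is the restriction $q>2P$ needed, and how does the answer depend on $h$?
\item Do the obstructions occur for actual solution operators?
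\end{itemize}

The first contribution concerns exact data, for which we show that the sample
complexity is of order
\begin{equation}\label{eq:intro}
m^P+m\,\ell^{1-1/P}.
\end{equation}
The familiar linear dependence on $\ell$ is absent. A sample that leaves half
of the cube empty occurs with probability at least $e^{-CN}$, but it is
harmless here because of analytic continuation. When $N$ is much larger than
$m^P$, learning fails only if the sample concentrates near an analytic
hypersurface, and this is far less likely.

The second contribution is the sample complexity for all $0\leq h\leq\varepsilon/3$,
with no logarithmic gap between the upper and lower bounds. The lower bounds
apply to every estimator. They show that the threshold $2P$ in
\eqref{eq:known} is optimal when only the size of the data error is known, and
they quantify the precision needed to benefit from \eqref{eq:intro}.

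The third contribution is a lower bound for individual targets. For $P\geq2$
and each nonconstant elliptic solution operator in our setting, the failure
probability of kernel interpolation is $\exp(-\Theta((N/m)^{P/(P-1)}))$ as soon
as $N\geq Cm^P$. No choice of the regularization parameter changes this order.
Throughout, $P$ is fixed, and the constant factors are not determined.

Section~\ref{sec:setting} describes the learning problem.
Section~\ref{sec:kernel} contains the deterministic estimate on which the upper
bounds rest. The main results are stated in Section~\ref{sec:overview}; their
upper bounds are proved in Section~\ref{sec:upper} and their lower bounds in
Section~\ref{sec:lower}. Standard facts on polynomials and analytic functions
are proved in Appendix~\ref{app:aux}.

\subsection{Related work}

\paragraph{Learning analytic functions from random samples}
The analysis of \cite{AHRS}, which builds on \cite{Dommel}, compares empirical
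and population covariance operators, as does the theory of polynomial least
squares \cite{CDL,CCMNT}. Another route uses sampling inequalities
\cite{RZ}. An error bound that is exponential in the inverse fill distance
leads to order $m^P(\log m+\ell)$ samples. Both routes rely on events that
fail when half of the cube is empty, so neither gives a failure probability
below $e^{-CN}$. The lower bound $m^P$ is a classical dimension count; see
\cite{LPW} for a kernel formulation.

\paragraph{Dependence on the confidence level}
In distribution-free classification, linear dependence on $\ell$ is necessary
\cite{BEHW}. Kunsch and Rudolf \cite{KR} found fractional powers of $\ell$ in
the complexity of integrating Sobolev functions, where the algorithm chooses
its nodes. Closest to our tail estimate is the work of Mourtada
\cite{Mourtada} on the extreme lower tail of finite-dimensional sample
covariance matrices under a small-ball condition. In our problem the space is
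infinite-dimensional, and the small-ball exponent of its polynomial truncations
degenerates with the degree. We are not aware of earlier upper or lower bounds
involving $\ell^{1-1/P}$ or $N^{P/(P-1)}$ for this problem.

\paragraph{Impossibility theorems}
Platte, Trefethen, and Kuijlaars \cite{PTK}, using an inequality of Coppersmith
and Rivlin \cite{CR}, proved that stable recovery from equispaced points
converges at best root-exponentially. Adcock, Platte, and Shadrin \cite{APS}
treated other node distributions, and Xu and Zhang \cite{XZ} treated random
nodes, with an arbitrarily small loss in the exponent. These results are
univariate. One term of our formula, $m^P\theta^P$ in \eqref{eq:Phi}, expresses
the same phenomenon in $P$ variables, with matching bounds.

\paragraph{Kernels on hypersurfaces}
The information gain and its factorization into posterior variances are
standard in Gaussian process optimization \cite{SKKS}; see \cite{JAT} for
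recent worst-case bounds. Altschuler and Parrilo \cite{AP} bound the
approximate rank of a kernel on an algebraic variety by its Hilbert function.
Proposition~\ref{prop:gain} is a counterpart for analytic hypersurfaces. Playing
off upper and lower bounds for an interpolation determinant is in the spirit of
Bombieri and Pila \cite{BP}. We also use Remez-type inequalities for analytic
functions \cite{Brudnyi,NSV}, in a simple form that we reprove.

\section{Setting}\label{sec:setting}

\subsection{Operator learning}

Let $\X=[-1,1]^P$ and let $\Y\neq\{0\}$ be a real separable Hilbert space.

\begin{assumption}[Bounded density]\label{as:density}
The inputs $X_1,\dots,X_N$ are independent with a common law $\mu$ on $\X$,
whose Lebesgue density lies between two positive constants $c_\mu$ and $C_\mu$.
\end{assumption}

This assumption is in force throughout. For $F\colon\X\to\Y$, we write
$\norm{F}_\infty$ for the supremum norm on $\X$, $\norm{F}_{L^2}$ for the norm
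of $L^2(\mu;\Y)$, and $\norm{F}_N^2=N^{-1}\sum_i\norm{F(X_i)}_\Y^2$.

Fix $c\in(0,1)^P$. The Szegö kernel $\prod_p(1-c_px_px_p')^{-1}$, multiplied by
the identity of $\Y$, generates the space \cite[Section~3]{AHRS}
\[
\Hs_\Y=\Bigl\{F(x)=\sum_{\nu\in\mathbb N^P}F_\nu x^\nu:\
\norm{F}_\Hs^2=\sum_\nu c^{-\nu}\norm{F_\nu}_\Y^2<\infty\Bigr\}.
\]
We put $\Hs=\Hs_{\mathbb R}$. The observations are
\begin{equation}\label{eq:data}
y_i=F_*(X_i)+\Delta(X_i),\qquad \norm{F_*}_\Hs\leq1,\qquad\norm{\Delta}_\infty\leq h,
\end{equation}
where the unknown measurable function $\Delta$ represents the error of the
solver. Pairs $(F_*,\Delta)$ obeying these two bounds are called
\emph{admissible}. The bound on $\norm{\Delta}_\infty$ is the only property of
the finite-element error used in the proof of \eqref{eq:known}.

\begin{definition}[Sample complexity]
An estimator $\hat F$, possibly randomized, is \emph{$(\varepsilon,h,\eta)$-accurate}
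if $\PP(\norm{F_*-\hat F}_{L^2}>\varepsilon)\leq\eta$ for every admissible
pair. We let $N_*(\varepsilon,h,\eta)$ be the least $N$ for which such an
estimator exists.
\end{definition}

The upper bounds are attained by kernel ridge regression and by its constrained
version,
\[
\hat F_\lambda=\operatorname*{arg\,min}_{F\in\Hs_\Y}
\frac1N\sum_{i=1}^N\norm{y_i-F(X_i)}_\Y^2+\lambda\norm{F}_\Hs^2,
\qquad
\tilde F_h=\operatorname*{arg\,min}_{\max_i\norm{y_i-F(X_i)}_\Y\leq h}\norm{F}_\Hs .
\]
Here $\hat F_0=\tilde F_0$ is the interpolant of minimal norm. Comparison with
$F_*$ in the two minimization problems shows that the residuals
$E=F_*-\hat F_{h^2}$ and $E=F_*-\tilde F_h$ both satisfy
\begin{equation}\label{eq:residual}
\norm{E}_\Hs\leq3,\qquad\norm{E}_N\leq3h .
\end{equation}
The second residual also satisfies $\max_i\norm{E(X_i)}_\Y\leq2h$.

\subsection{Parametric PDEs}

Let $\Omega\subset\mathbb R^d$ be a bounded domain, $f_0\in L^2(\Omega)$, and
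$\phi_0,\dots,\phi_P\in L^\infty(\Omega)$. We denote by
$\Fell(x)\in H_0^1(\Omega)$ the weak solution $u$ of
\[
-\nabla\cdot\Bigl(\Bigl(\phi_0+\sum_{p=1}^Px_p\phi_p\Bigr)\nabla u\Bigr)=f_0 .
\]

\begin{assumption}[Elliptic problem]\label{as:pde}
There are continuous inclusions $H_0^1(\Omega)\subseteq\Y\subseteq L^2(\Omega)$.
Moreover, $\sum_p\rho_p^{-1}|\phi_p|\leq\phi_0-\delta_0$ on $\Omega$ for some
$\delta_0>0$ and $0<\rho_p<\sqrt{c_p}$.
\end{assumption}

The second condition is \cite[Assumption~4.3]{AHRS}. It keeps the real part of
the diffusion coefficient above $\delta_0$ on the complex polydisc
$|z_p|\leq1/\rho_p$. As in Cohen, DeVore, and Schwab \cite{CDS}, the
Lax--Milgram theorem and the Cauchy estimates then give
\begin{equation}\label{eq:taylor}
\norm{(\Fell)_\nu}_\Y\leq C\rho^\nu,\qquad\nu\in\mathbb N^P,
\end{equation}
so that $\Fell\in\Hs_\Y$. The same argument, with the same constant, applies to
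the Galerkin solution operator of any closed subspace of $H_0^1(\Omega)$.

From now on, $C$ and $\gamma$ are positive constants that may change between
occurrences, while numbered constants are fixed. They depend only on
$P,c,c_\mu,C_\mu$ and, in statements about $\Fell$, on the data of
Assumption~\ref{as:pde}. The letter $R$ is a large constant of the same kind,
chosen anew in each argument. Degree means total degree.

\section{Kernel spaces and zero sets of analytic functions}\label{sec:kernel}

\subsection{The Szegö space}

The monomials $e_\nu(z)=c^{\nu/2}z^\nu$ form an orthonormal basis of $\Hs$.
Multiplication by $e_\nu$ is an isometry of $\Hs$, and $|e_\nu|\leq1$ on $\X$.
For $t>0$, let
\[
\DD_t=\{z\in\mathbb C^P:|z_p|\leq tc_p^{-1/2}\text{ for all }p\},\qquad
\norm{F}_{(t)}^2=\sum_\nu t^{2|\nu|}c^{-\nu}\norm{F_\nu}_\Y^2,
\]
and let $\TT_t$ be the torus $|z_p|=tc_p^{-1/2}$ with its Haar probability
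measure. For $t<1$, $\norm{F}_{(t)}$ is the norm of $F$ in $L^2(\TT_t)$.

Fix $r$ with $\max_p\sqrt{c_p}<r<1$, so that $\X$ lies in the interior of
$\DD_r$. By the Cauchy--Schwarz inequality, there is $C_0\geq1$ such that
\begin{equation}\label{eq:basic}
\norm{F}_\infty\leq C_0\norm{F}_{(r)},\qquad
\sup_{\DD_t}|f|\leq(1-t^2)^{-P/2}\norm{f}_\Hs\quad(t<1).
\end{equation}
In particular, the Taylor polynomial of degree $M$ approximates $F$ on $\X$
with error at most $C_0r^M\norm{F}_\Hs$. We write $\varphi(x)\in\Hs$ for the
feature map, so that $\ip{f,\varphi(x)}=f(x)$.

\subsection{Information gain of deficient samples}

\begin{definition}[Deficient samples]
Let $m,D\geq1$. The points $X_1,\dots,X_n\in\X$ are \emph{$(m,D)$-deficient} if
some $f\in\Hs$ satisfies
\begin{equation}\label{eq:deficient}
\norm{f}_\Hs\leq1,\qquad\norm{f}_\infty\geq e^{-m},\qquad\norm{f}_n\leq e^{-D}.
\end{equation}
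\end{definition}

Deficient samples form a closed subset of $\X^n$, since the unit ball of $\Hs$
is compact in $C(\X)$. If the sample is not deficient, then testing with unit
vectors of $\Y$ gives, for $F\in\Hs_\Y$,
\begin{equation}\label{eq:vector}
\norm{F}_\Hs\leq1\ \text{ and }\ \norm{F}_n\leq e^{-D}
\quad\Longrightarrow\quad\norm{F}_\infty\leq e^{-m}.
\end{equation}

Let $\hat\Sigma=n^{-1}\sum_i\varphi(X_i)\otimes\varphi(X_i)$. For arbitrary
points, \eqref{eq:basic} bounds the information gain
$\log\det(I+e^{2D}\hat\Sigma)$ by $CD^{P+1}$. For deficient points, one factor
$D$ can be replaced by $m$, which plays the role of the degree of the
hypersurface $\{f=0\}$.

\begin{proposition}[Information gain]\label{prop:gain}
There is $C_*\geq1$, depending only on $P$ and $c$, such that every
$(m,D)$-deficient sample satisfies
\[
\log\det(I+e^{2D}\hat\Sigma)\leq C_*mD^P .
\]
\end{proposition}

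\begin{proof}
Put $A=I+e^{2D}\hat\Sigma$ and $\beta_\nu=C_0^2e^{2D}r^{2|\nu|}$, and define $B$
by $Be_\nu=(1+\beta_\nu)e_\nu$. By \eqref{eq:basic}, $I\preceq A\preceq B$. The
set $\Lambda=\{\nu:\beta_\nu\geq1\}$ has at most $CD^P$ elements, and
$\sum_{\nu\notin\Lambda}\beta_\nu\leq CD^{P-1}$. Hence
\begin{equation}\label{eq:detB}
\log\det B\leq\sum_{\nu\in\Lambda}\log\beta_\nu+CD^P .
\end{equation}

Let $f$ satisfy \eqref{eq:deficient}. The functions $fe_\nu$, $\nu\in\Lambda$,
form a basis of a subspace $V\subset\Hs$. Let $V'$ be the span of $V$ and the
$\varphi(X_i)$, and denote compressions by subscripts. The Schur complement of
$A_V$ in $A_{V'}$ is the quadratic form
$w\mapsto\min_{v\in V}\ip{A(w+v),w+v}$ on $V'\ominus V$, so it is monotone in
$A$. Its determinant is $\det A_{V'}/\det A_V$. Since $\det A_{V'}=\det A$ and
$\det B_{V'}\leq\det B$, we obtain
\begin{equation}\label{eq:schur}
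\det A\leq\det B\,\frac{\det A_V}{\det B_V}
=\det B\,\frac{\det(\ip{Afe_\nu,fe_{\nu'}})_{\nu,\nu'\in\Lambda}}
{\det(\ip{Bfe_\nu,fe_{\nu'}})_{\nu,\nu'\in\Lambda}} .
\end{equation}
The diagonal entries in the numerator are
$\norm{fe_\nu}_\Hs^2+e^{2D}\norm{fe_\nu}_n^2\leq2$. By Hadamard's inequality,
the numerator is at most $2^{|\Lambda|}$.

The functions $\chi_\nu=r^{-|\nu|}e_\nu$ are orthonormal and unimodular on
$\TT_r$. The matrix in the denominator dominates
$(\sqrt{\beta_\nu\beta_{\nu'}}\,\mathsf T_{\nu\nu'})$, where
$\mathsf T_{\nu\nu'}=\int_{\TT_r}|f|^2\chi_\nu\overline{\chi_{\nu'}}$. We bound
$\det\mathsf T$ by the classical argument for Toeplitz determinants. Choose an
orthonormal basis $(u_j)$ of the complex span of $(\chi_\nu)_{\nu\in\Lambda}$
that diagonalizes $\mathsf T$. Then $\sum_j|u_j|^2=|\Lambda|$ on $\TT_r$, so
Jensen's inequality and Lemma~\ref{lem:analytic}(i) give
\[
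\log\det\mathsf T=\sum_j\log\int_{\TT_r}|f|^2|u_j|^2
\geq|\Lambda|\int_{\TT_r}\log|f|^2\geq-Cm|\Lambda| .
\]
Thus the logarithm of the denominator is at least
$\sum_{\nu\in\Lambda}\log\beta_\nu-CmD^P$. When this and \eqref{eq:detB} are
inserted into \eqref{eq:schur}, the sums over $\Lambda$ cancel, and the claim
follows.
\end{proof}

\section{Overview of the main results}\label{sec:overview}

Given $\varepsilon,h,\eta$, put
\[
m=\log\frac1\varepsilon,\qquad\ell=\log\frac1\eta,\qquad
b=\log\frac{m\varepsilon}{h},\qquad\theta=\frac mb,
\]
with $b=\infty$ and $\theta=0$ when $h=0$. The parameter $\theta$ measures how
coarse the data are. It is of order $1$ for $h=\varepsilon^2$, and of order
$m/\log m$ for $h=\varepsilon/3$.

\begin{theorem}[Sample complexity]\label{thm:main}
There is a constant $\varepsilon_0>0$ such that, for all
$0<\varepsilon\leq\varepsilon_0$, $0\leq h\leq\varepsilon/3$, and
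$0<\eta\leq1/4$, we have $\gamma\Phi\leq N_*(\varepsilon,h,\eta)\leq C\Phi$, where
\begin{equation}\label{eq:Phi}
\Phi=m^P(1+\theta)^P+m\,\ell^{1-1/P}+(\theta+\theta^{2P})\,\ell .
\end{equation}
More precisely, if $N\geq C\Phi$, then with probability at least $1-\eta$ the
bound $\norm{F_*-\tilde F_h}_{L^2}\leq\varepsilon$ holds for all admissible
pairs at once. If $h\leq\varepsilon/m$, the same is true of the ridge estimator
$\hat F_{h^2}$.
\end{theorem}

Table~\ref{tab:regimes} lists three special cases. Note that the upper bound
is uniform over targets, while the lower bound holds for targets fixed before
the sample is drawn.

\begin{table}[htbp]
\centering
\begin{tabular}{ll}
\toprule
Data error & Order of $N_*(\varepsilon,h,\eta)$\\
\midrule
$h=0$ & $m^P+m\,\ell^{1-1/P}$\\
$h=\varepsilon^s$, $s\geq2$ & $m^P+m\,\ell^{1-1/P}+\ell/s$\\
$h=\varepsilon/3$ & $(m/\log m)^{2P}\bigl((\log m)^P+\ell\bigr)$\\
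\bottomrule
\end{tabular}
\caption{Special cases of Theorem~\ref{thm:main}, to be compared with the
sample size $m^{2P}(\log m+\ell)$ used in \cite{AHRS}.}
\label{tab:regimes}
\end{table}

For exact data, the upper bound can be stated as a rate, and it holds in the
supremum norm. By Theorem~\ref{thm:main}, only the constants in this rate can
be improved.

\begin{theorem}[Noiseless rate]\label{thm:rate}
Let $\Delta=0$, $N\geq1$, and $0<\eta<1$. With probability at least $1-\eta$,
\[
\norm{F_*-\hat F_0}_\infty\leq
C\norm{F_*}_\Hs\exp\Bigl(-\frac{\gamma N}{(N+\ell)^{1-1/P}}\Bigr)
\qquad\text{for all }F_*\in\Hs_\Y .
\]
\end{theorem}

The next theorem shows that the resulting tail is attained by every nonconstant
elliptic solution operator.

\begin{theorem}[Failure probability for parametric elliptic PDEs]\label{thm:pde}
Let $P\geq2$, let Assumption~\ref{as:pde} hold, and suppose that $\Fell$ is not
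constant. Let $y_i=\Fell(X_i)$. There is a constant $\varepsilon_0>0$ such
that, for $0<\varepsilon\leq\varepsilon_0$ and $N\geq Cm^P$,
\[
e^{-C(N/m)^{P/(P-1)}}
\leq\PP\Bigl(\inf_{\lambda\geq0}\norm{\Fell-\hat F_\lambda}_{L^2}>\varepsilon\Bigr)
\leq\PP\bigl(\norm{\Fell-\hat F_0}_{L^2}>\varepsilon\bigr)
\leq e^{-\gamma(N/m)^{P/(P-1)}} .
\]
\end{theorem}

\begin{remark}[The threshold $2P$]
Suppose that some estimator satisfies \eqref{eq:known}, for some $q>0$, with
probability $3/4$ for every admissible pair and all large $N$. Take
$h=\exp(-\frac12N^{1/q})$ and let $\varepsilon$ be a large constant multiple of
$h$. Then $m\asymp N^{1/q}$ and $b\asymp\log m$, so Theorem~\ref{thm:main}
gives $N\geq\gamma m^{2P}/(\log m)^P$. This forces $q\geq2P$. More precisely,
at fixed confidence the smallest $h$ for which error $3h$ is achievable is
$\exp(-\Theta(N^{1/(2P)}\sqrt{\log N}))$.
\end{remark}

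\begin{remark}[Galerkin data]
The preceding barrier concerns errors about which only a bound is known, such
as those caused by inexact solves or parameter-dependent meshes. Suppose
instead that the data are exact Galerkin solutions on one fixed mesh, with
uniform error $h$. The Galerkin solution operator satisfies \eqref{eq:taylor},
so Theorem~\ref{thm:rate} applies to it. With probability at least $1-\eta$,
\[
\norm{\Fell-\hat F_0}_\infty\leq h+C\exp\bigl(-\gamma N/(N+\ell)^{1-1/P}\bigr),
\]
with constants independent of the mesh.
\end{remark}

\begin{remark}[Sobolev kernels]
For a Matérn kernel, the failure probability is at least $e^{-CN}$ for every
nonzero target $F_*$ in its RKHS, once $\varepsilon$ is small. Indeed, take
disjoint closed cubes $U_1,U_2\subset\X$, and let $V_j$ be the orthogonal
complement of the functions vanishing on $U_j$. A smooth cutoff splits any
Sobolev function into one vanishing on $U_1$ and one vanishing on $U_2$. Hence
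$V_1\cap V_2=\{0\}$, and we may assume $F_*\notin V_1$. When all inputs fall in
$U_1$, every ridge estimator from exact data lies in the ball of $V_1$ of
radius $\norm{F_*}$. This ball is compact in $L^2$ and does not contain $F_*$.
\end{remark}

\section{Error analysis}\label{sec:upper}

\subsection{General tail estimate}

\begin{proposition}[Probability of deficiency]\label{prop:tail}
There are $C_1\geq1$ and $\gamma_1>0$ such that, whenever $m\geq1$,
$D\geq C_1m$, and $N\geq C_1mD^{P-1}$,
\[
\PP\bigl(X_1,\dots,X_N\text{ are }(m,D)\text{-deficient}\bigr)\leq e^{-\gamma_1ND/m}.
\]
Only the upper bound on the density of $\mu$ is needed, and the constants
depend only on this bound, $P$, and $c$.
\end{proposition}

\begin{proof}
Put $D'=D-1$ and $n=\lceil2C_*m(D')^{P-1}\rceil$. If $C_1$ is large, then
$m\leq D'$, $n\leq N$, and $\log n\leq D'/2$. We first bound the probability
$\pi_0$ that $X_1,\dots,X_n$ are $(m,D')$-deficient. For $0\leq j\leq n$, define
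\[
A_j=I+\frac{e^{2D'}}n\sum_{i\leq j}\varphi(X_i)\otimes\varphi(X_i),\qquad
\Pi_j(x)=\ip{A_j^{-1}\varphi(x),\varphi(x)}^{1/2}=\max_{\ip{A_jg,g}\leq1}|g(x)| .
\]
The determinant formula for rank-one updates gives
\[
\det A_n=\prod_{j=1}^n\bigl(1+n^{-1}e^{2D'}\Pi_{j-1}(X_j)^2\bigr).
\]
If the $n$ points are $(m,D')$-deficient, Proposition~\ref{prop:gain} therefore
implies
\begin{equation}\label{eq:product}
\prod_{j=1}^n\Pi_{j-1}(X_j)^2\leq(ne^{-2D'})^ne^{C_*m(D')^P}\leq e^{-nD'} .
\end{equation}
Moreover, the function $f$ witnessing deficiency has $\ip{A_jf,f}\leq2$, so that
\begin{equation}\label{eq:stay}
\norm{\Pi_j}_\infty\geq e^{-m}/\sqrt2\geq e^{-2m},\qquad0\leq j\leq n .
\end{equation}

These two properties are unlikely to hold together. With $\alpha$ as in
Lemma~\ref{lem:analytic}, let
\[
Z_j=\mathbf 1\{\norm{\Pi_{j-1}}_\infty\geq e^{-2m}\}\,\Pi_{j-1}(X_j)^{-\alpha/(2m)} .
\]
Fix $X_1,\dots,X_{j-1}$. If the indicator equals one, some $g$ with
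$\ip{A_{j-1}g,g}\leq1$ has $\norm{g}_\infty\geq e^{-2m}$. It satisfies
$\norm{g}_\Hs\leq1$ and $|g|\leq\Pi_{j-1}$ on $\X$. Lemma~\ref{lem:analytic}(ii)
thus gives $\mathbb E[Z_j\mid X_1,\dots,X_{j-1}]\leq C$, and hence
$\mathbb E\prod_jZ_j\leq C^n$. On the deficiency event, \eqref{eq:product} and
\eqref{eq:stay} give $\prod_jZ_j\geq e^{\alpha nD'/(4m)}$. By Markov's
inequality, for $C_1$ large,
\[
4\pi_0\leq4C^ne^{-\alpha nD'/(4m)}\leq e^{-\alpha nD/(8m)} .
\]

To pass to $N$ points, we use the block argument familiar from
median-of-means estimation. Form $L=\lfloor N/n\rfloor\geq N/(2n)$ disjoint
blocks of size $n$. If $\norm{f}_N\leq e^{-D}$, the squared empirical norms of
$f$ on the blocks sum to at most $2Le^{-2D}$. At least half of them are then at
most $4e^{-2D}\leq e^{-2D'}$. So an $(m,D)$-deficient sample contains at least
$L/2$ blocks that are $(m,D')$-deficient. By independence, this has probability
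at most $2^L\pi_0^{L/2}=(4\pi_0)^{L/2}\leq e^{-\alpha ND/(32m)}$.
\end{proof}

Put $C_2=2\max\{C_1,1/\gamma_1\}$.

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
The residual $F_*-\hat F_0$ vanishes at the sample and has $\Hs$-norm at most
$\norm{F_*}_\Hs$. Let $m=\gamma N/(N+\ell)^{1-1/P}$. If $m<1$, the claim follows
from \eqref{eq:basic}. Otherwise take $D=C_2m(1+\ell/N)$. Then
$C_1mD^{P-1}=C_1C_2^{P-1}\gamma^PN\leq N$ for small $\gamma$, and
$\gamma_1ND/m\geq\ell$. Now apply Proposition~\ref{prop:tail} and
\eqref{eq:vector}.
\end{proof}

\subsection{Learning from inexact data}

Proposition~\ref{prop:tail} suffices when $h$ is below a large power of
$\varepsilon$. For coarser data, we apply it on the cells of a Chebyshev
partition.

\begin{proposition}[Sampling inequalities]\label{prop:local}
Let $b,\ell\geq1$, let $1\leq M\leq e^{2b}$ be an integer, and let
$N\geq C(1+M/b)^{2P}(b^P+\ell)$. With probability at least $1-e^{-\ell}/2$,
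every $\Y$-valued polynomial $G$ of degree at most $M$ satisfies
\begin{equation}\label{eq:local}
\norm{G}_\infty\leq Ce^{b/16}\max_i\norm{G(X_i)}_\Y,\qquad
\norm{G}_{L^2}\leq Ce^{b/16}\norm{G}_N .
\end{equation}
\end{proposition}

\begin{proof}
It suffices to treat scalar polynomials. The first inequality then follows by
testing with unit vectors, and the second by summing squares over an
orthonormal basis of $\Y$.

\emph{Step 1: one cell.} Let $s\geq1$, and draw $n\geq C_3s^P$ independent
points from a density on $\X$ bounded by $C_\mu/c_\mu$. If $C_3\geq1$ is large,
then with probability at least $1-e^{-\gamma n}$,
\begin{equation}\label{eq:cell}
\norm{q}_\infty\leq e^{C_3s}\norm{q}_n\qquad\text{whenever }\deg q\leq s .
\end{equation}
Indeed, if $\norm{q}_\Hs=1$, then $e^{-Cs}\leq\norm{q}_\infty\leq C_0$ by
Lemma~\ref{lem:poly} and \eqref{eq:basic}. So \eqref{eq:cell} follows from
Proposition~\ref{prop:tail}, with $m=Cs$ and $D$ a constant multiple of $m$.

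\emph{Step 2: the partition.} Put $s=\lceil b/(16C_3)\rceil$ and
$J=\lceil RM/s\rceil$, where $R$ is fixed in Step~3. Write
$x_p=\cos\vartheta_p$ and divide $[0,\pi]^P$ into $J^P$ equal cubes $Q$. The
density of $\vartheta$ lies between $c_\mu\prod_p\sin\vartheta_p$ and
$C_\mu\prod_p\sin\vartheta_p$. Hence each $Q$ has probability
$\mu_Q\geq\gamma J^{-2P}$. By concavity, the maximum of the sine on a
subinterval of $[0,\pi]$ is at most twice its mean. So the conditional density
on $Q$, after affine rescaling to $\X$, is at most $C_\mu/c_\mu$.

Let $n_Q$ be the number of sample points in $Q$. Chernoff's bound gives
$n_Q\geq N\mu_Q/2$, except with probability $e^{-N\mu_Q/8}$. We have
$J\leq C(1+M/b)$, $\log J\leq Cb$, and $s\leq2b$. The hypothesis on $N$ thus
ensures $N\mu_Q/2\geq C_3s^P$ and
\[
2J^P\exp(-\gamma NJ^{-2P})\leq e^{-\ell}/2 .
\]
Condition on the cell containing each point and use Step~1. With probability at
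least $1-e^{-\ell}/2$, every $Q$ satisfies $n_Q\geq N\mu_Q/2$, and
\eqref{eq:cell} holds on $Q$ for polynomials in $\vartheta$.

\emph{Step 3: local approximation.} Let $\deg g\leq M$ and
$\tilde g(\vartheta)=g(\cos\vartheta_1,\dots,\cos\vartheta_P)$. Let
$\vartheta_Q$ be the center of $Q$, and let $\vartheta_Q+v\in Q$. The function
$t\mapsto\tilde g(\vartheta_Q+tv)$ is bounded by $\norm{g}_\infty$ on
$\mathbb R$ and has exponential type at most $\pi M/(2J)\leq\pi s/(2R)$. By
Bernstein's inequality, the Taylor polynomial of $\tilde g$ of degree $s-1$ at
$\vartheta_Q$ has error on $Q$ at most
\[
\frac1{s!}\Bigl(\frac{\pi s}{2R}\Bigr)^s\norm{g}_\infty\leq\tau\norm{g}_\infty,
\qquad\tau=(5/R)^s .
\]
Applying \eqref{eq:cell} to this Taylor polynomial gives
\[
\sup_Q|\tilde g|\leq e^{C_3s}\bigl(\norm{g}_{n_Q}+2\tau\norm{g}_\infty\bigr),
\]
where $\norm{g}_{n_Q}$ is the empirical norm over the points in $Q$. Take the
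maximum over $Q$, or the $\ell^2$-norm with weights $\mu_Q\leq2n_Q/N$, to get
\[
\norm{g}_\infty\leq e^{C_3s}\bigl(\max_i|g(X_i)|+2\tau\norm{g}_\infty\bigr),\qquad
\norm{g}_{L^2}\leq e^{C_3s}\bigl(\sqrt2\norm{g}_N+2\tau\norm{g}_\infty\bigr).
\]
Since $M\leq e^{2b}$, Lemma~\ref{lem:poly} gives
$\norm{g}_\infty\leq e^{Cs}\norm{g}_{L^2}$, with $C$ independent of $R$. For
large $R$, the terms containing $\tau$ can therefore be absorbed on the left.
Finally, $e^{C_3s}\leq Ce^{b/16}$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:main}]
Let $N\geq C\Phi$, and let $E$ be either residual in \eqref{eq:residual}. By
the choice of $\varepsilon_0$, we may assume that $m$ is large. Note that
$\ell\geq1$ and $\log m\leq b\leq\log(1/h)$.

\emph{Case 1: $\log(1/h)\geq2C_2m$.} Take $D=C_2m(1+\ell/N)$. From $N\geq Cm^P$
and $N^P\geq Cm^P\ell^{P-1}$ we get $N\geq2C_1mD^{P-1}$. From
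$N\geq2C_2\theta\ell$ we get $C_2m\ell/N\leq b/2$, and hence $h\leq e^{-D}$. By
Proposition~\ref{prop:tail}, the sample is $(2m,D)$-deficient with probability
at most $e^{-\gamma_1ND/(2m)}\leq\eta$. Otherwise \eqref{eq:vector}, applied to
$E/3$, gives $\norm{E}_\infty\leq3e^{-2m}\leq\varepsilon$.

\emph{Case 2: $\log(1/h)<2C_2m$.} Now $\theta\geq1/(2C_2)$. Choose $M\leq Cm$
with $3C_0r^M\leq h/10$, and let $G$ be the Taylor polynomial of $E$ of degree
$M$. Then $\norm{E-G}_\infty\leq h/10$. We have $M\leq m^2\leq e^{2b}$,
$1+M/b\leq C\theta$, and $\theta^{2P}(b^P+\ell)\leq\Phi$. So \eqref{eq:local}
holds with probability at least $1-\eta/2$.

If $h\leq\varepsilon/m$, then $e^b\leq(\varepsilon/h)^2$, and the second
inequality in \eqref{eq:local} gives
\[
\norm{E}_{L^2}\leq C(\varepsilon/h)^{1/8}h\leq Cm^{-7/8}\varepsilon\leq\varepsilon .
\]

It remains to treat $\varepsilon/m<h\leq\varepsilon/3$ and $E=F_*-\tilde F_h$.
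Here $e^b\leq m^2$, so the first inequality in \eqref{eq:local} gives
$\norm{G}_\infty\leq Cm^{1/8}h$. On $\X'=\{x:\max_p|x_p|\leq1-m^{-1/2}\}$,
Bernstein's inequality bounds the partial derivatives of $G$ by
$Mm^{1/4}\norm{G}_\infty\leq Cm^{11/8}h$. Divide $\X'$ into equal cubes of side
comparable to $m^{-3/2}$. Since $N\geq(m/(2\log m))^{2P}\ell$, the probability
that one of them contains no sample point is at most
\[
Cm^{3P/2}\exp(-\gamma Nm^{-3P/2})\leq\eta/2 .
\]
If all are occupied, then $\norm{G(x)}_\Y\leq2.1h+Cm^{-1/8}h$ on $\X'$. The
complement of $\X'$ has measure at most $Cm^{-1/2}$, so it contributes at most
$Cm^{-1/8}h$ to $\norm{G}_{L^2}$. Altogether,
$\norm{E}_{L^2}\leq2.2h+Cm^{-1/8}h\leq3h\leq\varepsilon$.

The events used in both cases depend only on the inputs.
\end{proof}

\section{Lower bounds}\label{sec:lower}

\subsection{General lower estimate}

The following lemma is an instance of Bakhvalov's averaging method; see
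\cite{KR} for its use with confidence levels. It turns a sample-dependent
function that the data cannot detect into a lower bound for fixed targets.

\begin{lemma}\label{lem:prior}
Let $\eta\leq1/4$, and suppose that an $(\varepsilon,h,\eta)$-accurate
estimator from $N$ samples exists. Let $S\subset\X$ be measurable, possibly
empty, and let $\psi_1,\dots,\psi_n\in\Hs$ satisfy
\begin{equation}\label{eq:prior}
\sum_j\norm{\psi_j}_\Hs\leq\frac1{32},\qquad\sum_j\sup_S|\psi_j|\leq\frac h{32}.
\end{equation}
Let $\B$ be an event on which there is $w\in\mathbb R^n$, $|w|\leq1$, such that
$g=\sum_jw_j\psi_j$ vanishes at every $X_i\notin S$ and
$\norm{g}_{L^2}\geq\varepsilon$. Then $\PP(\B)\leq e^{-\ell/2}\leq1/2$.
\end{lemma}

\begin{proof}
Let $Z$ be a standard Gaussian vector in $\mathbb R^n$, independent of the
inputs, and let $y\in\Y$ be a unit vector. Put $F_*=4y\sum_jZ_j\psi_j$ and
$\Delta=-\mathbf 1_SF_*$. By \eqref{eq:prior} and Markov's inequality, this pair
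is admissible with probability at least $3/4$.

Fix inputs in $\B$, a corresponding $w$, and the internal randomness of the
estimator. Write $Z=Z'+\zeta w/|w|$ with $Z'\perp w$, so that $\zeta$ is
standard normal and independent of $Z'$. The data do not depend on $\zeta$. For
fixed $Z'$, the values of $\zeta$ for which the error is at most $\varepsilon$
therefore lie in an interval of length
$2\varepsilon|w|/(4\norm{g}_{L^2})\leq1/2$. Such an interval has probability
less than $1/4$. So, with conditional probability at least $1/2$, the pair is
admissible and the estimator fails. Fubini's theorem gives
$\PP(\B)\leq2\eta\leq\sqrt\eta$.
\end{proof}

The constructions below use Fejér-type polynomials. For odd $n$, let
$W_n(t)=(T_n(t)/(nt))^2$, where $T_n$ is the Chebyshev polynomial. This is an
even polynomial of degree $2n-2$ with $W_n(0)=1$. Since
$|T_n(\sin u)|=|\sin nu|$, we have
\begin{equation}\label{eq:fejer}
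0\leq W_n(t)\leq\min\{1,(nt)^{-2}\}\quad(|t|\leq1),\qquad
W_n(t)\geq\tfrac13\quad(|t|\leq1/n).
\end{equation}
Also, $W_n(t)\leq(2|t|)^{2n}$ for $|t|\geq1$.

\subsection{Samples in a thin slab}

The term $m\ell^{1-1/P}$ comes from samples that are close to a hyperplane but
well separated from one another. On such samples, a high power of $x_1$ is tiny
and can be cancelled exactly by a function of tiny norm.

\begin{lemma}[Interpolation in a slab]\label{lem:slab}
Let $P\geq2$, let $1\leq k\leq D$ be integers with $kD^{P-1}\geq2N$, and put
$\delta=e^{-D/k}$. There is an event $\B_{k,D}$ of probability at least
$e^{-CND/k}$ on which the following holds. All inputs lie in the slab
$\{|x_1|\leq\delta\}$, and for any $v_1,\dots,v_N\in\Y$ there is a polynomial
$G$ with
\[
G(X_i)=v_i,\qquad\deg G\leq C_4D,\qquad\norm{G}_\Hs\leq e^{C_4D}\max_i\norm{v_i}_\Y .
\]
\end{lemma}

\begin{proof}
Let $I_j^n=[-1+2j/n,\,-1+(2j+1)/n]$ for $0\leq j<n$. Points of $I_j^n$ and
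$I_{j'}^n$ are at distance at least $|j-j'|/n$. Consider the $kD^{P-1}$ boxes
\[
\delta I_{j_1}^k\times I_{j_2}^D\times\dots\times I_{j_P}^D,
\]
whose total volume is $\delta$. Let $\B_{k,D}$ be the event that the inputs
fall in distinct boxes. When the points are drawn one at a time, at least half
of the boxes are free at each step. Hence
$\PP(\B_{k,D})\geq(c_\mu\delta/2)^N\geq e^{-CND/k}$.

Let $R$ be an integer, and take odd integers $k'\in[Rk,Rk+1]$ and
$D'\in[RD,RD+1]$. Define
\[
g_i(x)=W_{k'}\Bigl(\frac{x_1-X_{i,1}}{2\delta}\Bigr)
\prod_{p=2}^PW_{D'}\Bigl(\frac{x_p-X_{i,p}}2\Bigr).
\]
On $\B_{k,D}$, the matrix $(g_j(X_i))$ has unit diagonal. By \eqref{eq:fejer},
its off-diagonal row sums are at most
\[
\Bigl(1+2\sum_{l\geq1}\frac4{R^2l^2}\Bigr)^P-1\leq\frac12
\]
for large $R$. So the data are interpolated by $G=\sum_ia_ig_i$ with
$\max_i\norm{a_i}_\Y\leq2\max_i\norm{v_i}_\Y$. Each $g_i$ has degree at most
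$CD$ and satisfies $\norm{g_i}_\infty\leq(2/\delta)^{2k'}\leq e^{CD}$.
Lemma~\ref{lem:poly} and $N\leq D^P$ now give the bound on $\norm{G}_\Hs$.
\end{proof}

\subsection{Lower bounds for analytic operators}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:main}]
Suppose that an $(\varepsilon,h,\eta)$-accurate estimator from $N$ samples
exists, and recall that $m$ is large. We apply Lemma~\ref{lem:prior} four times.

\emph{Step 1: $N\geq\gamma m^P$.} Let $k=\lfloor N^{1/P}\rfloor+1$ and
$S=\emptyset$. Take $\psi_\nu=e^{-Rk}x^\nu$ for $\nu\in\{0,\dots,k-1\}^P$, so
that \eqref{eq:prior} holds for large $R$. Since $k^P>N$, for every sample some
unit vector $w$ gives a function $g$ vanishing at all inputs. By
Lemma~\ref{lem:poly}, $\norm{g}_{L^2}\geq e^{-Ck}$. If $Ck\leq m$, then $\B$
could be taken to be the sure event, which Lemma~\ref{lem:prior} excludes.
Hence $k>m/C$.

\emph{Step 2: $N\geq\gamma m\ell^{1-1/P}$.} For $P=1$ this is Step~1, so let
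$P\geq2$. Let $k,D$ be as in Lemma~\ref{lem:slab}, and put $j=Rk$ with $R$ an
integer. On $\B_{k,D}$, the monomial $x_1^j$ is at most $e^{-RD}$ in modulus at
the inputs. It thus has an interpolant $G$ of degree at most $C_4D$ with
$\norm{G}_\Hs\leq e^{(C_4-R)D}$.

Let $n\leq CD^P$ be the number of $\nu$ with $|\nu|\leq C_4D$. Since
$\norm{x_1^j}_{L^2}\geq\gamma j^{-1/2}\geq\gamma(RD)^{-1/2}$, we can fix $R$,
independently of $k$ and $D$, so that
\[
n\norm{G}_\Hs\leq1,\qquad\norm{G}_{L^2}\leq\tfrac12\norm{x_1^j}_{L^2} .
\]
Take $S=\emptyset$ and the family consisting of $c_1^{j/2}x_1^j/64$ and of
$e_\nu/(64n)$ for $|\nu|\leq C_4D$. It satisfies \eqref{eq:prior}. The function
$g=c_1^{j/2}(x_1^j-G)/128$ is a combination of this family with $|w|\leq1$. It
vanishes at the inputs, and $\norm{g}_{L^2}\geq e^{-C_5k}$. Now choose
\[
k=\lfloor m/C_5\rfloor,\qquad D=\max\{k,\lceil(2N/k)^{1/(P-1)}\rceil\}.
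\]
By Step~1, $D\leq C(N/m)^{1/(P-1)}$. Lemmas~\ref{lem:prior} and~\ref{lem:slab}
then give
\[
\ell/2\leq CND/k\leq C(N/m)^{P/(P-1)} .
\]

\emph{Step 3: $N\geq\gamma\min\{1,\theta\}\ell$.} We may assume $h>0$. Let
$k=\lfloor\gamma m\rfloor$, with $\gamma\leq1$ so small that
$c_1^{-k/2}\leq e^{m/2}$. Take the single function $\psi=m\varepsilon x_1^k$ and
the set $S=\{|x_1|^k\leq e^{-b}/32\}$. Then \eqref{eq:prior} holds, and
$\norm{\psi}_{L^2}\geq\gamma\sqrt m\,\varepsilon\geq\varepsilon$. Let $\B$ be
the event that all inputs lie in $S$. Since $\mu(S)\geq\gamma e^{-b/k}$,
Lemma~\ref{lem:prior} gives $\ell/2\leq CN(1+1/\theta)$.

\emph{Step 4: $N\geq\gamma\theta^{2P}(b^P+\ell)$ if $\theta$ exceeds a large
constant $\theta_0$.} We use functions concentrated at a corner of the cube.
Put $k=\lceil b\rceil\leq2b$, so that $m\leq e^k$ and $\varepsilon/h\leq e^k$.
For an odd integer $n\leq m$, let
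\[
u_p=\frac{n^2(1-x_p)}{2P},\qquad\sigma=\sum_pu_p\in[0,n^2],\qquad
\omega=W_n(\sqrt\sigma/n)^{2k}.
\]
For $|\nu|\leq k$, the function $\omega u^\nu$ is a polynomial in $x$ of degree
at most $2nk$. By \eqref{eq:fejer},
\[
|\omega u^\nu|\leq\min\{1,\sigma^{-k}\}\ \text{ on }\X,\qquad
\omega\geq9^{-k}\ \text{ where }\sigma\leq1 .
\]
Integrate over $u\in[0,1/P]^P$ and use Lemma~\ref{lem:poly}. For every unit
vector $w$, this gives
\[
\Bigl\lVert\omega\sum_{|\nu|\leq k}w_\nu u^\nu\Bigr\rVert_{L^2}
\geq\gamma n^{-P}9^{-k}e^{-Ck}\geq e^{-C_6k}.
\]
Let $\psi_\nu=\varepsilon e^{C_6k}\omega u^\nu$ and $S=\{\sigma\geq R\}$. For
large $R$ and some $C_7\geq1$, both independent of $n$,
\[
\sum_\nu\sup_S|\psi_\nu|\leq(k+1)^P\varepsilon e^{C_6k}R^{-k}\leq\frac h{32},
\qquad
\sum_\nu\norm{\psi_\nu}_\Hs\leq\varepsilon e^{C_7nk},
\]
where the second estimate uses Lemma~\ref{lem:poly} again. Let $n$ be the
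largest odd integer not exceeding $m/(2C_7k)$. Then \eqref{eq:prior} holds. If
$\theta_0$ is large, then $n\geq\gamma\theta$ and
$\pi_1:=\mu(\X\setminus S)\leq C\theta^{-2P}\leq1/2$.

By linear algebra, Lemma~\ref{lem:prior} applies to the event $\B$ that fewer
than $\binom{k+P}P$ inputs lie outside $S$. As $\PP(\B)\leq1/2$, Markov's
inequality gives $N\pi_1\geq\frac12\binom{k+P}P\geq\gamma b^P$. Moreover,
$e^{-2N\pi_1}\leq(1-\pi_1)^N\leq\PP(\B)\leq e^{-\ell/2}$, so
$N\pi_1\geq\ell/4$. This proves the claim of Step~4.

If $\theta\geq\theta_0$, Steps~2 and~4 give $N\geq\gamma\Phi$, because
$\theta^{2P}b^P=m^P\theta^P$. If $\theta<\theta_0$, the same conclusion follows
from Steps~1, 2, and~3.
\end{proof}

\subsection{Lower bounds for parametric elliptic PDEs}

On the event of Lemma~\ref{lem:slab}, the data of a solution operator admit an
interpolant whose norm is noticeably smaller than that of the operator itself.
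Every ridge estimator is misled by it.

\begin{proof}[Proof of Theorem~\ref{thm:pde}]
Write $F=\Fell$. For the upper bound, apply Proposition~\ref{prop:tail} with
$2m$ in place of $m$ and $D=(N/(2C_1m))^{1/(P-1)}$. This is allowed since
$N\geq Cm^P$. Outside an event of probability $e^{-\gamma(N/m)^{P/(P-1)}}$,
\eqref{eq:vector} gives
$\norm{F-\hat F_0}_\infty\leq e^{-2m}\norm{F}_\Hs\leq\varepsilon$. We turn to
the lower bound.

\emph{Step 1: the Taylor coefficients are not too small.} As in
\cite[Appendix~C]{AHRS}, equip $H_0^1(\Omega)$ with
$(u,v)_0=\int_\Omega\phi_0\nabla u\cdot\nabla v$, and define self-adjoint
operators $L_p$ by $(L_pu,v)_0=\int_\Omega\phi_p\nabla u\cdot\nabla v$. With
$u_0=F(0)$, we have $F(x)=(I+\sum_px_pL_p)^{-1}u_0$. Since $F$ is not constant,
some $L_pu_0$ is nonzero, and we may assume $p=1$.

For even $j\geq2$, the coefficient of $x_1^j$ in $F$ is $L_1^ju_0$. Jensen's
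inequality for the spectral measure of $L_1$ gives
\[
\norm{f_0}_{L^2(\Omega)}\norm{L_1^ju_0}_{L^2(\Omega)}
\geq\int_\Omega f_0\,L_1^ju_0=(L_1^ju_0,u_0)_0
\geq\norm{u_0}_0^2\Bigl(\frac{\norm{L_1u_0}_0}{\norm{u_0}_0}\Bigr)^j .
\]
Let $F^{<j}$ consist of the terms of the series of $F$ with $\nu_1<j$. Since
$\Y$ embeds in $L^2(\Omega)$, orthogonality yields
\begin{equation}\label{eq:gap}
\norm{F}_\Hs-\norm{F^{<j}}_\Hs\geq\frac{\norm{F-F^{<j}}_\Hs^2}{2\norm{F}_\Hs}\geq e^{-Cj}.
\end{equation}

\emph{Step 2: an interpolant of smaller norm.} Let $k,D$ be as in
Lemma~\ref{lem:slab}, and put $j=Rk$ with $R$ an even integer. By
\eqref{eq:taylor}, $\norm{F(x)-F^{<j}(x)}_\Y\leq C|x_1|^j$ on $\X$. On
$\B_{k,D}$, the function $F-F^{<j}$ therefore has an interpolant $G$ with
$\norm{G}_\Hs\leq Ce^{(C_4-R)D}$. Fix $R$ so that this is at most $e^{-D}$.
Choose an integer $C_8\geq1$ such that the right-hand side of \eqref{eq:gap} is
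at least $2e^{-C_8k}$, and suppose $D\geq C_8k$. Since $F^{<j}+G$ fits the data
exactly, comparison in the minimization problem gives
\[
\norm{\hat F_\lambda}_\Hs\leq\norm{F^{<j}+G}_\Hs\leq\norm{F}_\Hs-e^{-C_8k}
\qquad\text{for all }\lambda\geq0 .
\]

\emph{Step 3: the $L^2$ error.} Put $E=F-\hat F_\lambda$. Step~2 gives
$\norm{E}_\Hs\leq2\norm{F}_\Hs$ and $\ip{E,F}_\Hs\geq\norm{F}_\Hs e^{-C_8k}$.
Fix $t<1$ with $\rho_p<t\sqrt{c_p}$ for all $p$. Then $\norm{F}_{(1/t)}<\infty$
by \eqref{eq:taylor}. From $\ip{E,F}_\Hs\leq\norm{E}_{(t)}\norm{F}_{(1/t)}$ we
get $\norm{E}_{(t)}\geq e^{-Ck}$.

Take $z\in\TT_t$ where the norm of $E(z)$ is largest. Considering its real and
imaginary parts, we find a unit vector $y\in\Y$ with
$|\ip{E(z),y}|\geq\norm{E}_{(t)}/\sqrt2$. Lemma~\ref{lem:analytic}(iii), applied
to $\ip{E,y}_\Y/(2\norm{F}_\Hs)$, gives $\norm{E}_{L^2}\geq e^{-C_9k}$ on
$\B_{k,D}$, uniformly in $\lambda$. Finally choose
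\[
k=\lfloor m/(2C_9)\rfloor,\qquad D=\max\{C_8k,\lceil(2N/k)^{1/(P-1)}\rceil\}.
\]
Then $e^{-C_9k}>\varepsilon$. Since $N\geq Cm^P$, we have
$D\leq C(N/m)^{1/(P-1)}$, and Lemma~\ref{lem:slab} gives
$\PP(\B_{k,D})\geq e^{-C(N/m)^{P/(P-1)}}$.
\end{proof}

\appendix
\section{Auxiliary estimates}\label{app:aux}

\begin{lemma}[Norms of polynomials]\label{lem:poly}
Let $q$ be a real polynomial of degree at most $n$, where $n\geq1$. Then
$\norm{q}_\infty\leq C(n+1)^P\norm{q}_{L^2}$. Moreover, any two of the following
differ by a factor of at most $e^{Cn}$: $\norm{q}_\Hs$, $\norm{q}_\infty$,
$\norm{q}_{L^2}$, the Lebesgue $L^2$-norm of $q$ on $[0,1/P]^P$, and the
Euclidean norm of the coefficients of $q$.
\end{lemma}

\begin{proof}
Expand $q$ in products of orthonormal Legendre polynomials. The one of degree
$l$ is bounded by $\sqrt{2l+1}$, and $\sum_{l\leq n}(2l+1)=(n+1)^2$. This gives
the first claim by the Cauchy--Schwarz inequality. Each listed norm is clearly
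at most $e^{Cn}$ times the coefficient norm. Conversely, the coefficient norm
is at most $\norm{q}_\Hs$. It is also at most $e^{Cn}$ times the $L^2$-norm on
a fixed cube, because the orthonormal Legendre polynomial of degree $l$ on a
fixed interval has coefficients of total modulus at most $C^{l+1}$.
\end{proof}

Part~(ii) of the next lemma is a weak form of the inequalities in
\cite{Brudnyi,NSV}.

\begin{lemma}[Lower bounds for analytic functions]\label{lem:analytic}
There is $\alpha>0$ such that the following holds for $m\geq1$ and $f\in\Hs$
with $\norm{f}_\Hs\leq1$.
\begin{enumerate}[label=(\roman*)]
\item If $\norm{f}_\infty\geq e^{-m}$, then $\int_{\TT_r}\log|f|\geq-Cm$.
\item If $\norm{f}_\infty\geq e^{-m}$, then $\int_\X|f(x)|^{-\alpha/m}\,dx\leq C$.
\item If $t<1$ and $\sup_{\DD_t}|f|\geq e^{-m}$, then
$\norm{f}_{L^2}\geq e^{-C_tm}$, where $C_t$ also depends on $t$.
\end{enumerate}
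The constants in (i) and (ii) depend only on $P$ and $c$.
\end{lemma}

\begin{proof}
By \eqref{eq:basic}, $|f|\leq\kappa:=(1-r^2)^{-P/2}$ on $\DD_r$. For (i) and
(ii), choose $x^0\in\X$ with $|f(x^0)|\geq e^{-m}$.

(i) The function $\log(\kappa/|f|)$ is nonnegative on $\DD_r$ and superharmonic
in each variable. Its Poisson integral over $\TT_r$, evaluated at $x^0$, is
therefore at most $\log\kappa+m$. The Poisson kernel is bounded below uniformly
for $x^0\in\X$, which proves (i).

(ii) Let $U\subset\mathbb C$ be a convex open neighborhood of $[0,1]$, so thin
that $x'+\zeta(x-x')\in\DD_r$ for all $x,x'\in\X$ and $\zeta\in U$. Let $\Psi$
map $U$ conformally onto the unit disc, with $\Psi(0)=0$. Choose $r_1<r_2<1$
with $|\Psi|\leq r_1$ on $[0,1]$. For $x\in\X$, define $g$ on the disc by
$g(\Psi(\zeta))=f(x^0+\zeta(x-x^0))/\kappa$. Then $|g|\leq1$ and
$|g(0)|\geq e^{-Cm}$.

By Jensen's formula, the zeros $w_1,\dots,w_j$ of $g$ in $|w|\leq r_2$ number
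$j\leq C'm$. Divide $g$ by their Blaschke product. The quotient is bounded by
one, has no zeros in $|w|<r_2$, and has modulus at least $|g(0)|$ at the
origin. Harnack's inequality gives
\[
|g(w)|\geq e^{-Cm}\prod_{i=1}^j\frac{|w-w_i|}2,\qquad|w|\leq r_1 .
\]
Put $\alpha=1/(2C')$. If $j=0$, then $|g|^{-\alpha/m}\leq C$ on this disc.
Otherwise $\alpha/m\leq1/(2j)$, and the arithmetic--geometric mean inequality
gives $|g(w)|^{-\alpha/m}\leq Cj^{-1}\sum_i|w-w_i|^{-1/2}$. As $\Psi$ is
bi-Lipschitz on $[0,1]$, in both cases
\[
\int_0^1|f(x^0+t(x-x^0))|^{-\alpha/m}\,dt\leq C,\qquad x\in\X .
\]
Integration in polar coordinates centered at $x^0$ proves (ii).

(iii) We may assume $t\geq r$. Fix $t<t'<1$, so that $|f|\leq C_t$ on
$\DD_{t'}$. Apply the two-constants theorem in
$\{|z_p|<t'c_p^{-1/2}\}\setminus[-1,1]$, one variable at a time. This gives
$\sup_{\DD_t}|f|\leq C_t\norm{f}_\infty^{\gamma_t}$ for some $\gamma_t>0$. By
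the Cauchy estimates, $f$ is Lipschitz on $\X$ with constant $C$, whence
$\norm{f}_{L^2}\geq\gamma\norm{f}_\infty^{1+P/2}$. The two bounds together
prove (iii).
\end{proof}

\end{document}
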